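\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{A Short Proof of the 1-Step Majority-Logic Decoding Theorem for Binary Reed--Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ly and Soljanin gave a one-step majority-logic decoder for the binary Reed--Muller codes $\RM(r,m)$, $0\le r<m$, and proved that it corrects up to $d/4$ errors or up to $d-1$ erasures, where $d=2^{m-r}$ is the minimum distance. Their proof uses an enumeration of recovery sets, a computation with Gaussian binomial coefficients, and the Bose--Burton theorem. We derive both guarantees, for the same decoder and the same parameters, from one inequality. It is proved by choosing a random $r$-dimensional subspace and then one of its cosets, and needs neither induction nor any result beyond basic linear algebra. The inequality also gives their transversal theorem, and shows that their decoder corrects $\lfloor(1-1/\sqrt2)(d-1)\rfloor$ errors, which is more than $d/4$ when $d\ge32$.
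\end{abstract}

\section{Introduction}
In majority-logic decoding (MLD), a message symbol is estimated several times, each time by adding up the received symbols in a \emph{recovery set}, and the most frequent estimate is accepted. Reed's algorithm~\cite{Reed} decodes the Reed--Muller (RM) code $\RM(r,m)$ by $r+1$ successive rounds of such votes. Chen~\cite{Chen} reduced this to two rounds for $r\le m/2$, using flats of dimensions $r+1$ and $r$. Rudolph~\cite{Rudolph} showed how overlapping parity checks that come from a block design can be used in a single round.

Ly and Soljanin~\cite{LS} constructed a one-step decoder (1S-MLD) for all $0\le r<m$. Their main result is that it corrects $d/4$ errors~\cite[Thm.~7]{LS} and, on an erasure channel, $d-1$ erasures~\cite[Thm.~9]{LS}, where $d=2^{m-r}$. The proof starts from the description and enumeration of recovery sets by Ly, Soljanin, and Lalitha~\cite{LSL}, and then divides in two. Errors are handled by a union bound over $(r+1)$-dimensional subspaces. That bound reaches only about $d/2$ erasures, so erasures are handled by passing to a quotient space, projectivizing, and applying the blocking-set theorem of Bose and Burton~\cite{BB}. We know of no other proof in the literature.

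We observe that the two arguments become one if the union bound is applied \emph{one dimension lower}. An $r$-dimensional subspace has half as many points, so for it the union bound is useful all the way to $d-1$ corrupted positions. The last dimension is then supplied by a coset, and since cosets are disjoint, each position spoils at most one of them.

\paragraph*{\textbf{Contributions}}
For all $0\le r<m$, one inequality (Lemma~\ref{lem:avoid}) gives the following for the decoder of~\cite{LS}.
\begin{itemize}
\item \textbf{Error decoding.} It corrects up to $d/4$ errors (Theorem~\ref{thm:errors}). It also corrects $\lfloor(1-1/\sqrt2)(d-1)\rfloor$ errors, an improvement for $d\ge32$ (Corollary~\ref{cor:more}).
\item \textbf{Erasure decoding.} It corrects up to $d-1$ erasures (Theorem~\ref{thm:erasures}). The transversal theorem~\cite[Thm.~8]{LS} is no longer needed for this, and follows as a by-product (Theorem~\ref{thm:transversal}).
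\end{itemize}
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\caption{What each proof uses}
\label{tab:compare}
\centering
\begin{tabular}{lll}
 & Ly and Soljanin~\cite{LS} & This paper\\ \hline
Recovery sets & Three theorems of~\cite{LSL} & Lemma~\ref{lem:recovery}\\ \hline
Errors & 1-design, Gaussian binomials & Lemma~\ref{lem:avoid}\\ \hline
Erasures & Quotient, projectivization, & Lemma~\ref{lem:avoid}\\
 & Bose--Burton theorem, lifting & \\
\end{tabular}
\end{table}

The decoder is due to~\cite{LS}, its recovery sets to~\cite{LSL}, and our ingredients are classical. The parity computation in Lemma~\ref{lem:recovery} is standard~\cite[Ch.~13]{MS}. A union bound over a random $(r+1)$-dimensional subspace is the usual way to correct RM codes locally; see Alon et al.~\cite{AKKLR}. The partition into cosets is the one behind Reed's algorithm, and adjoining a coset that misses a given set is the familiar inductive step toward the Bose--Burton bound. What we add is the combination of one union bound in dimension $r$ with one coset step. It replaces both that induction and the separate count for errors.

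Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:prelim} recalls RM codes and the limits on decoding them. Section~\ref{sec:recovery} verifies the recovery sets. Section~\ref{sec:main} proves the inequality and the decoding theorems, and Section~\ref{sec:conclusion} concludes.

\section{Basic Definitions and Notations}\label{sec:notation}
Throughout, $0\le r<m$, $V=\F^m$, and $d=2^{m-r}\ge2$. A \emph{$k$-subspace} is a linear subspace of $V$ of dimension $k$. Thus an $r$-subspace has exactly $d$ cosets, and they partition $V$. A set \emph{misses} another if the two are disjoint, and \emph{meets} it otherwise. A \emph{transversal} of a family of sets is a set that meets all of its members. For $f:V\to\F$ and $R\subseteq V$, we write
\[
f[R]=\sum_{x\in R}f(x)\in\F .
\]

\section{Reed--Muller Codes Preliminaries}\label{sec:prelim}
\subsection{Reed--Muller Codes}
A message of $\RM(r,m)$ has one symbol $a_I\in\F$ for each $I\subseteq\{1,\dots,m\}$ with $|I|\le r$. Its codeword is the function
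\[
f(x)=\sum_{|I|\le r}a_I\prod_{i\in I}x_i,\qquad x\in V,
\]
so that codeword positions are points of $V$. The minimum distance is $d$~\cite[Ch.~13]{MS}.

\subsection{1-step Majority-logic Decoding}
A set $R\subseteq V$ is a \emph{recovery set} for $a_I$ if $f[R]=a_I$ for every message. A 1S-MLD is specified by a family of recovery sets for each symbol. Given a received word $y$, each set $R$ casts the vote $y[R]$, and each symbol is decided by the majority of its votes. On an erasure channel, the sets that contain an erased position abstain.

Let $E$ be the set of corrupted positions. A recovery set that misses $E$ votes correctly. To correct errors, it is therefore enough that more than half of the sets for each symbol miss $E$. To correct erasures, it is enough that one does.

The values $d/4$ and $d-1$ are optimal in the following sense; compare~\cite[Prop.~1]{LS}.

\begin{proposition}[Limits on decoding]\label{prop:limit}
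No decoder for $\RM(r,m)$ corrects all patterns of $d$ erasures. If $m\in\{r+1,r+2\}$, no decoder corrects more than $d/4$ errors. Hence no guarantee of more than $d/4$ errors holds for all $(r,m)$.
\end{proposition}
\begin{proof}
The codeword $x_1\cdots x_r$ has weight $d$. Erasing its support makes it indistinguishable from the zero word. Flipping half of its support gives a word at distance $d/2$ from both. A decoder thus corrects at most $d/2-1$ errors, and $d/2-1\le d/4$ for $d\in\{2,4\}$.
\end{proof}

\section{Recovery Sets of All Message Symbols}\label{sec:recovery}
Fix a symbol $a_I$, and let
\[
S=\{x\in V: x_i=0\text{ for all }i\notin I\},
\]
a subspace of dimension $|I|\le r$. Let $\cF$ be the family of all $(r+1)$-subspaces containing $S$.

\begin{lemma}\label{lem:recovery}
The set $S$ and the sets $F\setminus S$, $F\in\cF$, are recovery sets for $a_I$.
\end{lemma}
\begin{proof}
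By linearity we may take $f=\prod_{j\in J}x_j$ with $|J|\le r$. Then $f[R]$ is the parity of the number of solutions in $R$ of the system $x_j=1$ $(j\in J)$. In $S$ there are $2^{|I|-|J|}$ solutions if $J\subseteq I$, and none otherwise. This number is odd exactly when $J=I$, so $f[S]=a_I$. On $F$ the system has at most $r$ equations in $r+1$ unknowns, and hence an even number of solutions. So $f[F]=0$ and $f[F\setminus S]=f[S]=a_I$.
\end{proof}

Put $N=|\cF|$. All we need to know about this number is
\begin{equation}\label{eq:N}
N\ge d-1\ge d/2 .
\end{equation}
To see this, fix an $r$-subspace $H\supseteq S$. Each of its $d-1$ cosets $C\ne H$ gives a different member $H\cup C$ of $\cF$.

\begin{remark}
In~\cite{LS}, recovery sets are also required to be minimal under inclusion. This plays no part in decoding, and it holds here. The difference of two nested recovery sets supports a dual codeword, the dual distance is $2^{r+1}$~\cite[Ch.~13]{MS}, and the sets above have fewer than $2^{r+1}$ points.
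\end{remark}

\section{One-step Majority-logic Decoding of RM Codes}\label{sec:main}
In our notation, the decoder of~\cite[Box~1]{LS} is as follows.

\medskip
\noindent\fbox{\parbox{0.95\columnwidth}{\textbf{Box 1: The Ly--Soljanin decoder}\\[2pt]
The symbol $a_I$ receives $N+1$ votes: one from $S$, and one from $F\setminus S$ for each $F\in\cF$.}}
\medskip

The set $F\setminus S$ misses $E$ exactly when $F$ misses $E\setminus S$. The next lemma bounds how often this happens.

\begin{lemma}[Avoidance]\label{lem:avoid}
Let $S$ be any subspace of dimension $\ell\le r$, and let $B\subseteq V\setminus S$ have size $b\le d-1$. Among the $(r+1)$-subspaces containing $S$, the proportion that miss $B$ is at least
\[
p(b):=\Bigl(1-\frac bd\Bigr)\Bigl(1-\frac b{d-1}\Bigr).
\]
\end{lemma}
\begin{proof}
Choose uniformly an $r$-subspace $H\supseteq S$, and then one of its $d-1$ cosets $C\ne H$. The union $F=H\cup C$ is a uniformly random $(r+1)$-subspace containing $S$, because every such $F$ contains the same number of choices of $H$, and each of them determines $C=F\setminus H$.

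Any point outside $S$ can be sent to any other by an invertible linear map that fixes $S$. All these points therefore lie in $H$ with the same probability, namely
\[
\frac{|H\setminus S|}{|V\setminus S|}=\frac{2^r-2^\ell}{2^m-2^\ell}\le\frac1d .
\]
So $H$ misses $B$ with probability at least $1-b/d$. Whatever $H$ is, $B$ meets at most $b$ of its cosets, so $C$ misses $B$ with conditional probability at least $1-b/(d-1)$. Multiplying the two bounds proves the lemma.
\end{proof}

Clearly $p(b)>0$ for $b\le d-2$. Also, since $b$ is an integer,
\begin{equation}\label{eq:linear}
p(b)=1-\frac{2b}{d}+\frac{b(b-1)}{d(d-1)}\ge1-\frac{2b}{d}.
\end{equation}
The first fact settles erasures and the second settles errors.

\begin{exmp}
For the symbol $a_{\{1\}}$ of $\RM(2,4)$ we have $d=4$, $N=7$, $p(1)=1/2$, and $p(2)=1/6$. One corrupted position outside $S$ thus leaves at least four of the seven sets $F\setminus S$ intact, and two leave at least two. Both values are attained in~\cite[Ex.~2]{LS}.
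\end{exmp}

\begin{theorem}[Error correction]\label{thm:errors}
For $0\le r<m$, the decoder in Box~1 corrects every pattern of at most $d/4=2^{m-r-2}$ errors in $\RM(r,m)$.
\end{theorem}
\begin{proof}
Fix a symbol, and suppose that $b$ of the $t\le d/4$ errors lie outside $S$. By Lemma~\ref{lem:avoid} and~\eqref{eq:linear}, they spoil at most $2bN/d$ votes. An error inside $S$ affects only one vote, and $1\le2N/d$ by~\eqref{eq:N}. In all, at most $2tN/d\le N/2$ of the $N+1$ votes are wrong.
\end{proof}

\begin{theorem}[Transversals]\label{thm:transversal}
Let $S$ be a subspace of $V$ with $\dim S<k\le m$. The smallest transversal of the sets $F\setminus S$, where $F$ ranges over the $k$-subspaces containing $S$, has size $2^{m-k+1}-1$. This size is attained by $U\setminus\{0\}$ for any $(m-k+1)$-subspace $U$ with $U\cap S=\{0\}$.
\end{theorem}
\begin{proof}
Take $r=k-1$, so that $d=2^{m-k+1}$. By Lemma~\ref{lem:avoid}, a transversal has at least $d-1$ points outside $S$. A subspace $U$ as stated exists because $\dim S\le k-1$. Since $\dim U+\dim F>m$, it shares a nonzero vector with every $F$, and that vector is not in $S$.
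\end{proof}

\begin{theorem}[Erasure correction]\label{thm:erasures}
For $0\le r<m$, the decoder in Box~1 corrects every pattern of at most $d-1=2^{m-r}-1$ erasures in $\RM(r,m)$.
\end{theorem}
\begin{proof}
Fix a symbol. If no position of $S$ is erased, then $S$ recovers it. Otherwise $b\le d-2$ erasures lie outside $S$, so $p(b)>0$, and by Lemma~\ref{lem:avoid} some $F\setminus S$ has no erasure.
\end{proof}

This completes the proof of the theorems of~\cite{LS}. Keeping the quadratic term that was dropped in~\eqref{eq:linear} gives a little more.

\begin{corollary}\label{cor:more}
For $0\le r<m$, the decoder in Box~1 corrects every pattern of $t\le(1-1/\sqrt2)(d-1)$ errors. In particular, it corrects $d/4+1$ errors when $d\ge32$.
\end{corollary}
\begin{proof}
We have $p(t)\ge(1-t/(d-1))^2\ge1/2$ and $t\le d/2$. If $S$ contains no error, at least $p(t)N+1$ votes are right. Otherwise at most $t-1$ errors lie outside $S$. As $p$ decreases on $[0,d-1]$, the number of right votes is then at least
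\[
p(t-1)N=p(t)N+\frac{2(d-t)}{d}\cdot\frac{N}{d-1}\ge p(t)N+1,
\]
by~\eqref{eq:N}. In both cases at least $N/2+1$ of the $N+1$ votes are right. Finally, $(1-1/\sqrt2)(d-1)\ge d/4+1$ for $d\ge32$.
\end{proof}

\begin{remark}
The optimality of $d/4$ must therefore be read as in Proposition~\ref{prop:limit}: it concerns all $(r,m)$ at once, and not each code. For $\RM(3,8)$ the decoder corrects $9$ errors, while the bound $(n-1)/(2(d^\perp-1))$ of~\cite[Thm.~10.2]{PW}, quoted in~\cite{LS}, equals $8.5$ for length $n=256$ and dual distance $d^\perp=16$. That bound concerns check sums orthogonal on a codeword symbol, whereas the sets in Box~1 overlap. Di Giusto, Ravagnani, and Soljanin~\cite{DRS} have already noted that it need not hold for message symbols. Rudolph and Robbins~\cite{RR} showed that weighted majorities of nonorthogonal checks can realize any decoding function of a binary linear code; Corollary~\ref{cor:more} requires no weights and no change to the decoder.
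\end{remark}

\section{Conclusion}\label{sec:conclusion}
The error and erasure guarantees of the Ly--Soljanin decoder both follow from one estimate, obtained by viewing an $(r+1)$-subspace as an $r$-subspace together with a coset. The estimate counts only the recovery sets that contain no error, although a set with an even number of errors also votes correctly. We have not determined the exact number of errors that the decoder corrects for general $(r,m)$.

\end{document}
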